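# Realizable Beta Vectors Suffice: Partially Observable Risk-Sensitive Reinforcement Learning with Hindsight Observation and General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning under the entropic risk measure in a POMDP whose hidden state space is arbitrary and whose states are revealed after each episode. We show that it is enough to represent the beta vectors of one optimal policy. If these are linear in $m$ known features of the hidden state, our algorithm has regret $\frac{e^{|\gamma|H}-1}{|\gamma|}\,\mathrm{poly}(m,H,O,A)\sqrt K$, up to logarithms, with no assumption on the dynamics. If they belong to an arbitrary class of $G$ functions, the same holds with an extra factor $\sqrt{\ln G}$ whenever the hidden transitions have rank $m$. The benchmark is the best history-dependent policy. No model class, policy class, Bellman completeness or observability condition is needed, and the results also hold in the risk-neutral case. The main tool is a randomized power iteration that finds its own instrumental variables. It detects Bellman errors that cancel across histories, even when no history occurs twice.

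## 1 Introduction

An agent that must act on partial observations can often inspect the true state afterwards, in a simulator or in a log. Such hindsight observation makes tabular POMDPs learnable [2]. Zhang, Chen and Huang [1] extended this to the entropic risk measure by introducing *beta vectors*, the multiplicative analogue of alpha vectors. Their regret grows with the number of hidden states, and they name function approximation as their first open direction.

In practice, large hidden states are used through a *privileged critic*, a value network that reads both the state and the history [4, 5]. No model of the environment is fitted. The guarantee of [2] for large state spaces, by contrast, needs correct model classes for both the transitions and the emissions. This leaves a basic question open.

**Is the ability to represent the optimal critic, as a function of the hidden state, enough to learn an optimal history-dependent policy?**

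There are two obstacles. First, a policy has one beta vector for every history, so a union bound over complete critics costs a factor exponential in the horizon. Second, without Bellman completeness the squared Bellman error cannot be estimated, so one must test average errors. But the history that uses a given beta vector may never recur, and averaging over other histories can cancel the error exactly.

We treat a single step of the Bellman recursion as the unit of learning. A correct step is correct at every hidden state, so it can be tested on data from any history. To prevent cancellation we weight the data, using each test statistic as the weight function of the next test.

Our contributions are as follows.

- *Formulation.* We define the beta rank of a problem. It is small if the critics are linear, whatever the dynamics. It is also small if the dynamics have low rank, whatever the critics.
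- *Algorithm.* We give a model-free algorithm that deletes incorrect Bellman steps and assembles an optimistic policy from the rest.
- *Regret.* We prove a $\sqrt K$ regret bound that is polynomial in the beta rank and logarithmic in the number of candidate steps. For low-rank dynamics we also give a sample complexity bound that does not depend on the number of observations.
- *Techniques.* We show that a power iteration started from random signs detects a low-rank error of size $\epsilon$ with a number of samples proportional to $\epsilon^{-2}$, up to logarithms, without knowing either factor.

## 2 Related Work

**Hindsight observation.** The closest results are the tabular risk-sensitive bound of [1] and the risk-neutral PAC bound of [2] for low-rank hidden transitions with realizable model classes. Cai et al. [3] analyze distillation and asymmetric actor-critic methods under deterministic-filter or observability conditions. Lambrechts et al. [6] analyze linear privileged critics for policies with a fixed agent state.

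**POMDPs without hindsight.** Likelihood-based methods learn revealing POMDPs from a model class [7]. The model-free method of Uehara et al. [8] competes with a class of bounded-memory policies. It needs realizability for every policy in that class and pays for the size of the class.

**Function approximation in MDPs.** Optimistic elimination with a rank argument comes from OLIVE [9]; see also [10], and [11] for $\sqrt K$ regret. We borrow this outline. Those methods test complete value functions, and in our problem both their number and their Bellman rank depend on the space of histories. Risk-sensitive function approximation under full observation is studied in [12].

**Tools.** Risk beliefs go back to [13], and policy graphs built from alpha vectors are classical [14]. Instrumental variables with prescribed features appear in [15, 16]. Our test is related to the noisy power method [17] and to the use of eigenvalues of asymmetric noisy matrices [18].

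**Notations.** We write $\gamma^+=\max\{\gamma,0\}$, $\langle\sigma,g\rangle=\int g\,d\sigma$, and $|I|$ for the length of an interval. The symbol $\tilde O$ hides polylogarithmic factors in the problem parameters, but never the logarithm of the size of a function class. All bounds on class sizes are taken to be at least 2.

## 3 Problem Formulation

**The POMDP Model.** The hidden state space $\mathscr S$ and the observation space $\mathscr O$ are measurable spaces. When $\mathscr O$ is finite, $O$ is its size. There are $A$ actions and $K$ episodes of $H$ steps.

Each episode starts in a known state $s_1$; a random start is modeled by a dummy first step. At step $h$ the agent chooses $A_h$ from the history $F_h=(A_1,O_2,\dots,A_{h-1},O_h)$ and earns $r_h(S_h,A_h)\in[0,1]$. Then $S_{h+1}\sim\mathbb T_h(\cdot|S_h,A_h)$ and $O_{h+1}\sim\mathbb O_{h+1}(\cdot|S_{h+1})$. Both kernels are unknown. The transitions have *rank at most $m$* if, for each $h$, the measures $\mathbb T_h(\cdot|s,a)$ span a space of dimension at most $m$.

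**Hindsight Observation.** The states and rewards of an episode are revealed when it ends. Policies cannot use them during the episode.

**Learning Objective.** Let $R_h=\sum_{t\le h}r_t(S_t,A_t)$ and fix $\gamma\ne0$. Define

$$
J(\pi)=\frac1\gamma\ln\mathbb E^\pi e^{\gamma R_H},
\qquad
\operatorname{Regret}(K)=\sum_{k=1}^K\big(J(\pi^\star)-J(\pi^k)\big),
$$

where $\pi^\star$ is a deterministic policy that is optimal among all history-dependent policies.

Let $I_h$ be the closed interval with endpoints $1$ and $e^{\gamma(H-h+1)}$. Put $D=|I_1|$ and $L=(e^{|\gamma|H}-1)/|\gamma|$. Direct calculation gives

$$
e^{\gamma^+}|I_{h+1}|\le|I_h|,
\qquad
\Big|\tfrac1\gamma\ln x-\tfrac1\gamma\ln y\Big|\le\frac LD|x-y|\quad(x,y\in I_1).\tag{1}
$$

## 4 Backups and the Beta Rank

The beta vectors [1] of a deterministic policy $\pi$ are given by $\beta^\pi_{H+1,f}=1$ and

$$
\beta^\pi_{h,f}(s)=e^{\gamma r_h(s,a)}\,
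\mathbb E\big[\beta^\pi_{h+1,(f,a,O_{h+1})}(S_{h+1})\mid S_h=s,A_h=a\big],
\qquad a=\pi(f).\tag{2}
$$

Here $f$ ranges over histories whose actions agree with $\pi$, and $s$ ranges over all of $\mathscr S$. The function $\beta^\pi_{h,f}$ takes values in $I_h$, and $J(\pi)=\frac1\gamma\ln\beta_1^\pi(s_1)$.

The learner has finite classes $\mathcal G_h$ of *critics* $g:\mathscr S\to I_h$, with $\mathcal G_{H+1}=\{1\}$.

**Definition 4.1 (Backup).** A backup at step $h$ is a triple $\theta=(g,a,\kappa)$, where $g\in\mathcal G_h$, $a$ is an action, and $\kappa$ assigns a critic $\kappa_o\in\mathcal G_{h+1}$ to each observation $o$. Its residual is

$$
\mathcal E_\theta(s)=g(s)-e^{\gamma r_h(s,a)}\,\mathbb E\big[\kappa_{O_{h+1}}(S_{h+1})\mid S_h=s,A_h=a\big].
$$

The backup is *$\zeta$-valid* if $\|\mathcal E_\theta\|_\infty\le\zeta|I_h|$.

The learner has a set $\Theta_{h,a}$ of at most $N$ candidate backups for each step $h$ and action $a$. If $\mathscr O$ is finite and $|\mathcal G_h|\le G$, it can simply take all backups, and then $\ln N\le(O+1)\ln G$.

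**Controllers.** Every set of backups *supports* the terminal critic $1$. It supports $g\in\mathcal G_h$ if it contains a backup $(g,a,\kappa)$ such that it supports every $\kappa_o$.

Choose one such backup for each supported critic, and choose a supported $g_1\in\mathcal G_1$. These choices define a policy, which we call a *controller*. At step $h$ it holds a critic $g_h$, uses the chosen backup $\theta_h=(g_h,a,\kappa)$, plays $a$, and sets $g_{h+1}=\kappa_{O_{h+1}}$.

Let $J^\circ$ be the largest value of $\frac1\gamma\ln g(s_1)$ over critics $g\in\mathcal G_1$ supported by the $\zeta$-valid candidates. We assume that such a critic exists.

**Lemma 4.2 (Realizability).** Let $\mathscr O$ be finite and let all backups be candidates. If every $\beta^\pi_{h,f}$ is within $\zeta|I_h|/2$ of $\mathcal G_h$ in the supremum norm, then $J^\circ\ge J(\pi)-L\zeta$.

*Proof.* Let $g_f$ approximate $\beta^\pi_{h,f}$ and let $a=\pi(f)$. By (2) and (1), the backup $(g_f,a,o\mapsto g_{(f,a,o)})$ has residual at most $\frac\zeta2(|I_h|+e^{\gamma^+}|I_{h+1}|)\le\zeta|I_h|$. By backward induction these backups support every $g_f$. Now apply the second inequality of (1) at $h=1$. ∎

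A *risk belief* at step $h$ is a measure of the form

$$
\sigma(\cdot)=\mathbb E^\pi\big[e^{\gamma R_{h-1}}\mathbb 1\{S_h\in\cdot\}\mid F_h\in\mathcal F\big],
$$

where $\pi$ is a policy and $\mathcal F$ is a set of histories of positive probability. For a single history, this is the risk belief of [1, 13] up to a scalar.

**Definition 4.3 (Beta rank).** Let $\mathcal L_{h,a}\subseteq\mathbb R^{\Theta_{h,a}}$ be the span of the functions $\theta\mapsto\langle\sigma,\mathcal E_\theta\rangle$, over all risk beliefs $\sigma$ at step $h$. The beta rank is $\max_{h,a}\dim\mathcal L_{h,a}$.

The learner knows an upper bound $d\ge1$ on the beta rank. It does not know the spaces $\mathcal L_{h,a}$.

**Proposition 4.4.** Let $\mathscr O$ be finite.

1. If each $\mathcal G_h$ lies in a linear space of dimension $m$, the beta rank is at most $m(O+1)$.
2. If the transitions have rank at most $m$, the beta rank is at most $mO$.

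*Proof.* For fixed $(h,a)$, the residual is linear in $(g,(\kappa_o)_o)$, which gives the first claim. For the second, let $\mu_1,\dots,\mu_m$ span the transitions at step $h-1$. Conditioning on the trajectory through $A_{h-1}$ shows that every risk belief at step $h$ is a linear combination of the $mO$ measures $\mathbb O_h(o|s)\mu_j(ds)$. At step 1 there is only one risk belief. ∎

**Sample residuals.** After an episode with $A_h=a$, hindsight lets the learner compute

$$
\xi_h(\theta)=\frac1D\Big(e^{\gamma R_{h-1}}g(S_h)-e^{\gamma R_h}\kappa_{O_{h+1}}(S_{h+1})\Big)\tag{3}
$$

for *every* $\theta=(g,a,\kappa)\in\Theta_{h,a}$, including those it did not use.

**Lemma 4.5.** Let $\pi$ be a controller with initial critic $g_1$.

1. We have $|\xi_h(\theta)|\le1$ for all $\theta$.
2. If $\pi$ uses $\theta\in\Theta_{h,a}$ with positive probability, then $\bar\xi_\theta:=\mathbb E^\pi[\xi_h(\cdot)\mid\theta_h=\theta]$ belongs to $\mathcal L_{h,a}$. Its absolute value is at most $\zeta$ at every $\zeta$-valid backup.
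3. We have $\big|\frac1\gamma\ln g_1(s_1)-J(\pi)\big|\le L\,\big|\sum_h\mathbb E^\pi\xi_h(\theta_h)\big|$.

*Proof.* Both terms inside the parentheses of (3) lie in $I_1$, which proves the first claim.

The event $\{\theta_h=\theta\}$ is determined by $F_h$, so it defines a risk belief $\sigma$. By the Markov property, $\bar\xi_\theta(\theta')=\langle\sigma,\mathcal E_{\theta'}\rangle/D$. The mass of $\sigma$ is at most $e^{\gamma^+(h-1)}$, and $e^{\gamma^+(h-1)}|I_h|\le D$ by (1). This proves the second claim.

Finally, $\sum_h\xi_h(\theta_h)$ telescopes to $(g_1(s_1)-e^{\gamma R_H})/D$. Take expectations and use (1). ∎

## 5 Algorithm Design

Set

$$
\iota=\ln\frac{8NHAK^2}{\delta},\quad
B=\lceil2d\log_2(2dK)\rceil,\quad
\ell=\lceil\ln(4K)\rceil,\quad
Q=\Big\lceil8\ln\frac{4HAK^2}{\delta}\Big\rceil.
$$

For a batch size $n$, put $\tau_n=\sqrt{2\iota/n}+\zeta$ and $\rho_n=3\sqrt B\,\tau_n$.

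**The auditor.** An auditor is given a set $\widehat\Theta$ of surviving backups. It receives a stream of pairs $(\theta^i,\xi^i)$, where $\theta^i\in\widehat\Theta$ is the backup that was used and $\xi^i$ is the function (3).

A *run* with batch size $n$ processes $\ell$ consecutive batches of $n$ fresh pairs. From batch $t$ it computes

$$
\psi_t(\cdot)=\frac1{n\rho_n}\sum_{i\in\text{batch }t}c_i\,\xi^i(\cdot),
\qquad
c_i=\begin{cases}\text{an independent uniform sign},&t=1,\\ \psi_{t-1}(\theta^i),&t>1.\end{cases}\tag{4}
$$

The auditor raises an *alarm* and stops as soon as $|\psi_t(\theta)|>1$ for some $\theta\in\widehat\Theta$. Hence every weight it uses satisfies $|c_i|\le1$. It performs $Q$ runs with $n=1$, then $Q$ runs with $n=2$, then with $n=4$, and so on.

> **Algorithm 1: Beta Vector Elimination**
>
> Initialize $\widehat\Theta_{h,a}=\Theta_{h,a}$. Repeat the following *phase* until $K$ episodes have been played.
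>
> 1. **Planning.** Among the critics in $\mathcal G_1$ supported by the surviving backups, choose $g_1$ maximizing $\frac1\gamma\ln g_1(s_1)$. Build a controller $\pi$ from $g_1$ and the surviving backups.
> 2. **Interaction.** Start a new auditor on each $\widehat\Theta_{h,a}$. Play $\pi$ repeatedly. After each episode and for each $h$, send $(\theta_h,\xi_h)$ to auditor $(h,A_h)$.
> 3. **Elimination.** End the phase at the first episode that produces an alarm. Each auditor that raised one, with statistic $\psi_t$ and batch size $n$, deletes from its set every $\theta$ with $\rho_n|\psi_t(\theta)|>\tau_n$.

If no initial critic is supported, the learner plays arbitrarily. This does not happen on the good event of Section 8.

## 6 Main Results

**Theorem 6.1 (Regret).** If the beta rank is at most $d$, then with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\sum_{k=1}^K\big(J^\circ-J(\pi^k)\big)
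\le300L\Big(dBAH^{3/2}\sqrt{Q\ell\iota K}+d\sqrt B\,H\zeta K\Big).
$$

For $\zeta\le1/K$, the right-hand side is

$$
\tilde O\bigg(
\underbrace{\frac{e^{|\gamma|H}-1}{|\gamma|}}_{\text{risk}}\cdot
\underbrace{d^2AH^{3/2}}_{\text{exploration}}\cdot
\underbrace{\sqrt{K\ln N}}_{\text{estimation of one backup}}
\bigg).
$$

**Corollary 6.2 (Function approximation).** Let $\mathscr O$ be finite. Each of the following bounds on $\operatorname{Regret}(K)$ holds with probability at least $1-\delta$.

**(a) Linear critics, arbitrary dynamics.** Suppose that $\beta^{\pi^\star}_{h,f}(s)=\phi_h(s)^\top w_{h,f}$ for known features $\phi_h:\mathscr S\to\mathbb R^m$ and arbitrary vectors $w_{h,f}$. The regret is

$$\tilde O\big(LAH^{3/2}(mO)^{5/2}\sqrt K\big).$$

**(b) Arbitrary critics, low-rank dynamics.** Suppose that the transitions have rank at most $m$, and that every $\beta^{\pi^\star}_{h,f}$ lies in a known class $\mathcal G_h$ of size at most $G$. The regret is

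$$\tilde O\big(LAH^{3/2}m^2O^{5/2}\sqrt{K\ln G}\big).$$

**(c) Unknown features.** Suppose that the rewards are known and $\mathbb T_h(\cdot|s,a)=\phi_h(s,a)^\top\mu_h(\cdot)$. Here $\phi_h$ belongs to a known finite class $\Phi$, and $\mu_h$ is an arbitrary vector of $m$ finite signed measures. Then the bound in (b) holds with $\ln G$ replaced by $m+\ln|\Phi|$.

Dividing by $K$ gives sample complexities proportional to $\epsilon^{-2}$.

**Remark 6.3.** In (a), the map $f\mapsto w_{h,f}$ is unrestricted. For a privileged critic, this means that the capacity of the history encoder does not enter the bound. Parts (a) and (b) do not require the beta vectors of any other policy to be representable.

**Remark 6.4 (Risk-neutral case).** For $\gamma=0$, take $I_h=[0,H-h+1]$ and $D=L=H$, and replace $\frac1\gamma\ln g$ by $g$. Use the additive Bellman equation and

$$\xi_h(\theta)=\big(g(S_h)-r_h(S_h,A_h)-\kappa_{O_{h+1}}(S_{h+1})\big)/H.$$

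All proofs carry over. The residual is now affine in the critics, so the first bound of Proposition 4.4 increases by one.

For low-rank dynamics, Theorem B.1 removes the dependence on $O$ when a class of observation-dependent backups is supplied.

## 7 Detecting Errors That Cancel

The following example shows why the weights in (4) are needed. Suppose that $\bar\xi_\theta(\theta')=\epsilon\,u(\theta)u(\theta')$, where $u$ is an unknown balanced sign function on a huge set of backups. The controller then suffers a residual of $\epsilon$. Yet every fixed backup has average residual zero, and no backup is used twice.

The weights $c_i=u(\theta^i)$ would expose the error, but $u$ ranges over exponentially many functions in $N$. The iteration (4) finds such weights without searching over them.

**Lemma 7.1 (Detection).** Let the pairs $(\theta^i,\xi^i)$ be i.i.d., with $\theta^i\in\widehat\Theta$ and $\|\xi^i\|_\infty\le1$. Suppose that the matrix

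$$
M(\theta,\theta')=\mathbb E\big[\mathbb 1\{\theta^i=\theta\}\,\xi^i(\theta')\big],\qquad\theta,\theta'\in\widehat\Theta,
$$

has rank at most $d$. If $n\le K$ and $|\mathbb E\,\xi^i(\theta^i)|\ge33d\rho_n$, then a run with batch size $n$ raises an alarm with probability at least $1/8$.

*Proof.* Write $\rho=\rho_n$, and note that $\rho\ge n^{-1/2}$.

*Step 1: an unstable direction.* The trace of $M$ is $\mathbb E\,\xi^i(\theta^i)$, and $M$ has at most $d$ nonzero eigenvalues counted with multiplicity. So $Mu=\lambda u$ for some complex $\lambda$ and $u$ with $|\lambda|\ge33\rho$ and $\|u\|_1=1$. Define

$$
X_i=\sum_{\theta\in\widehat\Theta}\xi^i(\theta)u(\theta),\qquad
z_t=\sum_{\theta\in\widehat\Theta}\psi_t(\theta)u(\theta),\qquad
\omega^2=\mathbb E|X_i|^2.
$$

Then $|X_i|\le1$ and $z_t=(n\rho)^{-1}\sum_{i\in\text{batch }t}c_iX_i$. For every function $\psi$ on $\widehat\Theta$,

$$
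\mathbb E[\psi(\theta^i)X_i]=\psi^\top Mu=\lambda\sum_\theta\psi(\theta)u(\theta).\tag{5}
$$

Choose $\psi$ of modulus one with $\psi u=|u|$. Then (5) gives $\omega\ge\mathbb E|X_i|\ge|\lambda|$. In particular $n\omega^2\ge1$.

Put $q=\lambda/\rho$ and $v=\omega^2/(n\rho^2)$. We have $|q|\ge33$ and $\sqrt v\ge|q|/\sqrt n$.

*Step 2: the random signs excite this direction.* In the first batch, the variables $c_iX_i$ are independent and centered. Hence

$$
\mathbb E|z_1|^2=v,\qquad
\mathbb E|z_1|^4\le\frac{n\omega^2+3n^2\omega^4}{(n\rho)^4}\le4v^2.
$$

The Paley–Zygmund inequality gives $\mathbb P(|z_1|\ge\sqrt v/2)\ge(3/4)^2/4=9/64$.

*Step 3: later noise is no larger than the excitation.* For $t\ge2$, let $e_t=z_t-qz_{t-1}$ if the run reaches batch $t$, and let $e_t=0$ otherwise. By (5), $e_t$ has mean zero given the earlier batches. Since $|c_i|\le1$, its conditional second moment is at most $v$. Therefore $W=\sum_{t=2}^\ell q^{1-t}e_t$ satisfies

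$$
\mathbb E|W|^2\le\frac v{|q|^2-1}\le\frac v{1088},
\qquad
\mathbb P\big(|W|\ge\sqrt v/4\big)\le\frac{16}{1088}<\frac1{64}.
$$

With probability at least $1/8$, we thus have $|z_1+W|\ge\sqrt v/4$. Suppose that the run finishes without an alarm on this event. Then

$$
1\ge\max_{\theta\in\widehat\Theta}|\psi_\ell(\theta)|\ge|z_\ell|
=|q|^{\ell-1}|z_1+W|\ge\frac{33^\ell}{4\sqrt n}>1,
$$

which is a contradiction. ∎

## 8 Regret Analysis

We now prove Theorem 6.1.

### 8.1 The Good Event

At the start of each phase, imagine drawing an infinite i.i.d. sequence of episodes from its controller $\pi$. Each auditor $(h,a)$ with $\mathbb P^\pi(A_h=a)>0$ then has an i.i.d. stream, which we let it process until its own alarm. The actual phase is an initial segment of this experiment. Define

$$
\epsilon_{h,a}=\mathbb E^\pi[\xi_h(\theta_h)\mid A_h=a].
$$

For a batch of size $n$, write

$$
\hat b=\frac1n\sum_ic_i\xi^i=\rho_n\psi_t,
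\qquad
\bar b=\frac1n\sum_ic_i\bar\xi_{\theta^i}.
$$

By Lemma 4.5, we have $\bar b\in\mathcal L_{h,a}$ and $\|\bar b\|_\infty\le1$, and $|\bar b|\le\zeta$ at every $\zeta$-valid backup.

We require the following for every phase and every auditor.

- **(E1)** Each of its first $K$ batches satisfies $\|\hat b-\bar b\|_\infty\le\sqrt{2\iota/n}$.
- **(E2)** If it completes all $Q$ runs of some batch size $n\le K$ without an alarm, then $|\epsilon_{h,a}|<33d\rho_n$.

For (E1), condition on the auditor's earlier batches and on the backups $\theta^i$ and signs of the current batch. The weights are then fixed. The variables $c_i\xi^i(\theta)\in[-1,1]$ are independent, with means $c_i\bar\xi_{\theta^i}(\theta)$. Hoeffding's inequality bounds the failure probability at one backup by $2e^{-\iota}$. There are at most $K$ phases, so (E1) fails with probability at most $2NHAK^2e^{-\iota}=\delta/4$.

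For (E2), each row of $M$ is the restriction of an element of $\mathcal L_{h,a}$, so Lemma 7.1 applies. Runs use independent data. Thus (E2) fails with probability at most $HAK^2(7/8)^Q\le\delta/4$.

Assume (E1) and (E2) from now on.

### 8.2 From Regret to Residuals

By (E1), every $\zeta$-valid backup has $|\hat b(\theta)|\le\tau_n$, so it is never deleted. The planning step therefore ensures $\frac1\gamma\ln g_1(s_1)\ge J^\circ$.

Let $\epsilon^k_{h,a}$ refer to the controller of episode $k$, and put $Y_k=\sum_h|\epsilon^k_{h,A_h^k}|\in[0,H]$. (Set $Y_k=0$ if no controller exists.) Lemma 4.5 gives

$$
J^\circ-J(\pi^k)\le L\,\mathbb E[Y_k\mid\text{past}].
$$

By the Azuma–Hoeffding inequality, outside a further event of probability $e^{-\iota}\le\delta/8$,

$$
\sum_k\big(J^\circ-J(\pi^k)\big)\le L\Big(\sum_kY_k+H\sqrt{K\iota}\Big).\tag{6}
$$

### 8.3 Count the Alarms

**Lemma 8.1.** For each $(h,a)$, there are fewer than $B$ alarms over all phases.

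*Proof.* Suppose that there are at least $B$, so that $B\le K$. For the $j$th alarm, let $b_j=\bar b/(2\tau_n)\in\mathcal L_{h,a}$, and let $\vartheta_j$ be a surviving backup with $|\hat b(\vartheta_j)|>\rho_n$. Then (E1) gives

$$
|b_j(\vartheta_j)|>\frac{\rho_n-\tau_n}{2\tau_n}\ge\sqrt B,
\qquad
|b_i(\vartheta_j)|\le1\ \ (i<j),
\qquad
\|b_j\|_\infty\le\sqrt K.
$$

The middle inequality holds because $\vartheta_j$ survived the $i$th elimination.

The evaluations at backups span the dual of $\mathcal L_{h,a}$. Choose among them a basis whose determinant has the largest absolute value, that is, a barycentric spanner [19]. By Cramer's rule, every evaluation has coefficients in $[-1,1]$ in this basis. Hence $b_i(\vartheta_j)=x_i^\top w_j$ for vectors of dimension at most $d$ with $\|x_i\|^2\le dK$ and $\|w_j\|^2\le d$.

Let $\Lambda_j=I/d+\sum_{i<j}x_ix_i^\top$. For $j\le B$, we have $w_j^\top\Lambda_jw_j\le j\le B$ and $(x_j^\top w_j)^2>B$. The Cauchy–Schwarz inequality gives $x_j^\top\Lambda_j^{-1}x_j>1$, so $\det\Lambda_{j+1}>2\det\Lambda_j$. Therefore

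$$
2^B<\frac{\det\Lambda_{B+1}}{\det\Lambda_1}\le(1+d^2K^2)^d<(2dK)^{2d}\le2^B,
$$

which is a contradiction. ∎

It follows that there are at most $HAB$ phases.

### 8.4 Sum Up the Residuals

Let $T=Q\ell$, and suppose that auditor $(h,a)$ receives $V\ge1$ samples in some phase. It raised no alarm on its first $V-1$ samples.

If $V\ge2T$, let $n$ be the largest power of two with $2Tn\le V$, so that $n>V/(4T)$. The runs of sizes $1,2,4,\dots,n$ use $T(2n-1)\le V-1$ samples, so they all finished without an alarm. By (E2),

$$
V|\epsilon_{h,a}|\le99d\sqrt B\big(\sqrt{8T\iota V}+\zeta V\big).\tag{7}
$$

If $V<2T$, then (7) holds because $|\epsilon_{h,a}|\le1$.

The sum of the left-hand side of (7) over all phases and auditors is $\sum_kY_k$. For fixed $h$, there are at most $HA^2B$ pairs of a phase and an action, and their sample counts add up to $K$. The square roots of these counts therefore add up to at most $A\sqrt{HBK}$. Summing over $h$ gives

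$$
\sum_kY_k\le99\sqrt8\,dBAH^{3/2}\sqrt{T\iota K}+99d\sqrt B\,H\zeta K.
$$

Since $99\sqrt8+1<300$, substituting this into (6) proves Theorem 6.1. ∎

**Discussion.** Neither hindsight nor the rank bound can be dropped.

- A combination lock with two hidden states satisfies parts (a) and (c) of Corollary 6.2. Without hindsight it needs exponentially many episodes [20].
- Suppose instead that the hidden state records only the actions taken, until a last transition reveals success or failure. The optimal beta vectors lie in a class with $\ln G\le H\ln A$. Hindsight now reveals nothing beyond the outcome, so the lock is again exponentially hard.

The dependence on $O$ in Corollary 6.2(a) cannot be removed either. When the observation is the entire state, linearity of the optimal value function admits exponential lower bounds with polynomially many actions, already in the risk-neutral case [21].

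The rate $\sqrt K$ and an exponential dependence on $|\gamma|H$ are necessary even in tabular MDPs [22]. That lower bound has exponent $|\gamma|H/2$, whereas our risk factor is that of [1]. We do not claim that this factor or our polynomial factors are optimal, and on tabular models the bound of [1] is smaller. The result is statistical: Algorithm 1 enumerates backups and is not computationally efficient.

## 9 Conclusion and Future Work

With hindsight observation and small beta rank, learning a history-dependent policy costs only the statistical complexity of one Bellman step. In particular, linear realizability of the optimal beta vectors is enough on its own. This answers the function approximation question of [1] without a model of the environment.

Two questions remain. One is the optimal dependence on $|\gamma|H$ under realizability alone. The other is whether elimination can be implemented with standard regression and planning oracles.

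## References

1. T. Zhang, Y. Chen, L. Huang. Provably efficient partially observable risk-sensitive reinforcement learning with hindsight observation. arXiv:2402.18149, 2024.
2. J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
3. Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. NeurIPS, 2024.
4. L. Pinto, M. Andrychowicz, P. Welinder, W. Zaremba, P. Abbeel. Asymmetric actor critic for image-based robot learning. RSS, 2018.
5. A. Baisero, C. Amato. Unbiased asymmetric reinforcement learning under partial observability. AAMAS, 2022.
6. G. Lambrechts, D. Ernst, A. Mahajan. A theoretical justification for asymmetric actor-critic algorithms. ICML, 2025.
7. Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
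8. M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. NeurIPS, 2022.
9. N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
10. S. Du et al. Bilinear classes: a structural framework for provable generalization in RL. ICML, 2021.
11. K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.
12. Y. Fei, Z. Yang, Z. Wang. Risk-sensitive reinforcement learning with function approximation: a debiasing approach. ICML, 2021.
13. M. James, J. Baras, R. Elliott. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. IEEE Trans. Automatic Control, 1994.
14. L. Kaelbling, M. Littman, A. Cassandra. Planning and acting in partially observable stochastic domains. Artificial Intelligence, 1998.
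15. S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.
16. A. Hefny, C. Downey, G. Gordon. Supervised learning for dynamical system learning. NeurIPS, 2015.
17. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
18. Y. Chen, C. Cheng, J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. Annals of Statistics, 2021.
19. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Computer and System Sciences, 2008.
20. A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
21. G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
22. Y. Fei, Z. Yang, Y. Chen, Z. Wang, Q. Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. NeurIPS, 2020.

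# Appendices

## A Proof of Corollary 6.2

In each case let all backups be candidates, so that $\ln N\le(O+1)\ln G$. By Lemma 4.2, the regret exceeds the quantity bounded in Theorem 6.1 by at most $L\zeta K$.

Consider the $I_h$-valued functions in a linear space of dimension at most $m$. They form a set of diameter at most $|I_h|$ in the supremum norm. By volume comparison, a maximal $\zeta|I_h|/2$-separated subset has at most $(1+4/\zeta)^m$ elements. It approximates the whole set to within $\zeta|I_h|/2$. We call it a net.

**(a)** Set $\zeta=1/K$, and let $\mathcal G_h$ be a net for the span of the coordinates of $\phi_h$. Then $\ln G\le m\ln(5K)$, and Proposition 4.4 allows $d=m(O+1)$.

**(b)** Set $\zeta=0$. Proposition 4.4 allows $d=mO$.

**(c)** By (2), every beta vector has the form $s\mapsto e^{\gamma r_h(s,a)}\phi_h(s,a)^\top w$ for some $a$ and $w$. Set $\zeta=1/K$, and let $\mathcal G_h$ be the union of the corresponding nets over all actions and all $\phi\in\Phi$. Then $\ln G\le\ln(A|\Phi|)+m\ln(5K)$, and again $d=mO$. ∎

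## B Arbitrary Observation Spaces

Theorem 6.1 holds for every observation space, but the rank bounds of Proposition 4.4 involve $O$. For low-rank dynamics we can avoid this by choosing the backup before the observation arrives. Give step 1 a fixed dummy observation $o_1$.

In this appendix, critics are functions $g:\mathscr S\times\mathscr O\to I_h$. The learner has a set $\Theta_h$ of at most $N$ backups $\theta=(g,\alpha,\kappa)$ for each step. A controller using $\theta$ observes $O_h$, plays $\alpha(O_h)$, and passes to the critic $\kappa_{O_h}$. The residual is

$$
\mathcal E_\theta(s)=\mathbb E\big[g(s,O_h)-e^{\gamma r_h(s,A_h)}\kappa_{O_h}(S_{h+1},O_{h+1})\mid S_h=s\big],
$$

where the action is chosen as $A_h=\alpha(O_h)$. Call $\theta$ *exact* if $\mathcal E_\theta\equiv0$. Support and controllers are defined as before.

**Theorem B.1 (Sample complexity).** Suppose that the transitions have rank at most $m$, and that some controller consists of exact candidate backups. Let $0<\epsilon\le H$. There is an algorithm that, with probability at least $1-\delta$, returns a policy whose value is at most $\epsilon$ below that of the best such controller, after

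$$
\tilde O\big(L^2H^4A^2m^4\,\epsilon^{-2}\ln N\big)
$$

episodes.

The comparison controller may have up to $N$ memory states per step, and the learner is not told which backup belongs to which state. The cost is still logarithmic in $N$.

*Proof.* Use the parameters of Section 5 with $d=m$ and $\zeta=0$, and the single batch size

$$
n=\big\lceil18B\iota\,(33mLHA/\epsilon)^2\big\rceil.
$$

Then $33m\rho_n\le\epsilon/(LHA)$. Let $K$ be the least integer with $K\ge H^2BQ\ell n$. The right-hand side is polylogarithmic in $K$, so $K$ has the stated order.

In each phase, plan optimistically using $\frac1\gamma\ln g_1(s_1,o_1)$. Then, for each $h$, perform $Q$ runs on the surviving part of $\Theta_h$. To obtain one sample, follow the controller until it selects $\theta_h$, play a uniformly random $A_h$, and compute for every $\theta=(g,\alpha,\kappa)\in\Theta_h$

$$
\xi_h(\theta)=\frac{\mathbb 1\{A_h=\alpha(O_h)\}}D
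\Big(e^{\gamma R_{h-1}}g(S_h,O_h)-e^{\gamma R_h}\kappa_{O_h}(S_{h+1},O_{h+1})\Big).
$$

On an alarm, eliminate as in Algorithm 1 and begin a new phase. If all $H$ audits finish without an alarm, return the controller.

We have $|\xi_h|\le1$ and

$$
\mathbb E[\xi_h(\theta')\mid\theta_h=\theta]=\frac{\langle\sigma_\theta,\mathcal E_{\theta'}\rangle}{AD},
\qquad
\sigma_\theta(\cdot)=\mathbb E\big[e^{\gamma R_{h-1}}\mathbb 1\{S_h\in\cdot\}\mid\theta_h=\theta\big].
$$

For $h\ge2$, both $\theta_h$ and $R_{h-1}$ are determined before $S_h$ is drawn. So $\sigma_\theta$ lies in the span of the transitions at step $h-1$. For $h=1$, it is the point mass at $s_1$. The conditional means therefore lie in a fixed space of dimension at most $m$, and they vanish at exact backups.

These are the only properties used in Section 8.1 and Lemma 8.1. Hence, with probability at least $1-\delta$:

- no exact backup is deleted;
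- there are at most $HB$ phases, each of at most $HQ\ell n$ episodes;
- the returned controller $\pi$ has $|\mathbb E\,\xi_h(\theta_h)|\le\epsilon/(LHA)$ for every $h$.

For any controller, telescoping gives

$$
g_1(s_1,o_1)-\mathbb E^\pi e^{\gamma R_H}=AD\sum_h\mathbb E\,\xi_h(\theta_h).
$$

For a controller made of exact backups the right-hand side is zero, so its initial critic gives its true value. By optimism, the returned controller's $\frac1\gamma\ln g_1(s_1,o_1)$ is at least that value. By the same identity and (1), $J(\pi)\ge\frac1\gamma\ln g_1(s_1,o_1)-\epsilon$. ∎
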